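# The Memory Needed for Fast Convergence in Time-Average Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Supittayapornpong and Neely showed that averaging in the steady state improves the convergence time of drift-plus-penalty from $O(1/\epsilon^2)$ to $O(1/\epsilon)$ or $O(1/\epsilon^{1.5})$, depending on the dual function. This paper asks how many memory states any controller needs for such an improvement. The objective is an average cost plus an exact penalty on a fixed number $n$ of balance constraints, and the noise is non-degenerate. Beating order $1/\epsilon^2$ is shown to require, up to a constant factor, as many states as there are $\epsilon$-separated, $\epsilon$-optimal dual vectors. This holds even with known statistics, a free clock, and randomization. For a dual function with two-sided quadratic growth the tradeoff is found up to constants. With integer constraint increments, the optimal time jumps from $\Theta(\epsilon^{-2})$ to $\Theta(\epsilon^{-1.5})$ at order $\epsilon^{-n/2}$ states. With increments of bounded density, $M$ states give $\Theta(\epsilon^{-1.5}+\min\{\epsilon^{-2},\epsilon^{-3}M^{-2/n}\})$. In a scheduling example with unknown arrival rates, the threshold rises to order $\epsilon^{-n}$, which is the number of states that drift-plus-penalty uses.

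## I. Introduction

Stochastic network optimization controls a system through virtual queues [2]. These queues are counters in the memory of the controller, so a designer is free to shorten them, round them, or replace them by another summary of the past. When the statistics are known, long-run optimality needs no memory at all. This paper shows that fast convergence does need memory, and that little can be saved over the queues.

Time is slotted, and the random states $\omega(t)\in\Omega$ are i.i.d. with distribution $\pi$. After observing $\omega(t)$, a controller picks $x(t)=(c(t),a(t))$ from a compact, possibly non-convex set $\mathcal X_{\omega(t)}\subset\mathbb R\times\mathbb R^n$. Here $c(t)$ is a cost and $a(t)$ is a vector of imbalances, such as arrivals minus service. Define
$$
\bar x(t,T)\triangleq\frac1T\sum_{\tau=t}^{t+T-1}x(\tau),\qquad f(c,a)\triangleq c+2\|a\|_1 .
$$
Minimizing $f$ of the time average is an instance of the problem in [1]. It is the exact-penalty form of minimizing average cost subject to zero average imbalance. Let $f^{\rm opt}$ be the optimal value. Following the form of Theorems 4 and 5 of [1], a controller has *convergence time* $T$ if, for some $t_0$,
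$$
\mathbb E[f(\bar x(t,T'))]\le f^{\rm opt}+\epsilon\qquad\text{for all }t\ge t_0,\ T'\ge T. \tag{1}
$$
The transient $t_0$ is not charged. The kink in $f$ matters: for a smooth unconstrained objective and known $\pi$, a memoryless rule already has convergence time $O(1/\epsilon)$.

Drift-plus-penalty converges in $O(1/\epsilon^2)$ slots in general [3]. Building on [4], the work [1] obtains $O(1/\epsilon)$ for locally-polyhedral and $O(1/\epsilon^{1.5})$ for locally-non-polyhedral dual functions. The converses in [5], [6] concern the time needed to learn $\pi$, and they do not restrict memory. The square-root and logarithmic laws in [7], [8] bound the backlog of a physical queue, whose dynamics are prescribed. They do not apply to a controller that encodes its past as it likes.

Finite-memory inference goes back to [9], [10] and is surveyed in [11]. The closest lower bounds are for the coin problem. Approximating a sum of $T$ random signs takes $\Omega(\log T)$ bits [12], with extensions to biased coins [13] and to several counters [14]. Those results fix the number of states up to a power, and they involve no control. Bounds for finite-memory control in [15] measure uncertainty about the optimal action, whereas here a memoryless rule is already optimal in the long run. The exponent $2/n$ below is the usual one for quantization, familiar from rate-limited control [16].

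This paper shows that the memory requirement is governed by $N(\epsilon)$, the number of $\epsilon$-balls needed to cover the $\epsilon$-optimal dual set. Under the multiplier and noise assumptions of Section II, beating order $1/\epsilon^2$ requires $\Omega(N(\epsilon))$ states. With integer increments, $O(N(\epsilon)\log^n(1/\epsilon))$ states already achieve the best order possible with unlimited memory. For known $\pi$, the rates of [1] cost the following numbers of states.

| Dual function and rate | Integer increments | Increments of bounded density |
|---|---|---|
| Locally polyhedral, $O(1/\epsilon)$ | $O(\log^n(1/\epsilon))$, tight on an example | $\epsilon^{-n/2}$, up to a factor $\log^n(1/\epsilon)$ |
| Two-sided quadratic, $O(1/\epsilon^{1.5})$ | $\Theta(\epsilon^{-n/2})$ | $\Theta(\epsilon^{-3n/4})$ |

Section II gives the model, and Section III proves the general bounds. Sections IV and V treat the two types of dual function. Section VI treats an example with unknown statistics.

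## II. Time-Average Optimization with Finite Memory

Let $\|\cdot\|$ be the Euclidean norm, and assume $|c|\le B$ and $\|a\|\le B$ for all decisions. The space $\Omega$ is standard Borel and $\omega\mapsto\mathcal X_\omega$ is measurable. This includes the countable spaces of [1]. Throughout, $\epsilon$ is sufficiently small. The symbols $\kappa$ and $C$ denote positive constants that may change between lines. They and the constants in order notation depend on the instance, including $n$, but not on $\epsilon$, $M$, or $T$.

### A. Controllers

An *$M$-state controller* has a memory state $s(t)\in\{1,\dots,M\}$, with $s(0)$ independent of the random states. In slot $t$ it draws $(x(t),s(t+1))$ from a distribution determined by $(t,s(t),\omega(t))$. These distributions may depend on $\epsilon$ and, except in Section VI, on $\pi$. Thus a clock, fresh random bits, and read-only tables are free. The controller need not store the time average. All controllers constructed below are time-invariant.

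Let $T^*(\epsilon,M)$ be the least convergence time of an $M$-state controller.

### B. Dual function and assumptions

A *rule* is a possibly randomized choice of $x\in\mathcal X_\omega$ for a single slot. For $\lambda\in\mathbb R^n$, define
$$
d_\omega(\lambda)\triangleq\min_{(c,a)\in\mathcal X_\omega}[c+\lambda^\top a],\qquad d(\lambda)\triangleq\mathbb E[d_\omega(\lambda)],\qquad r^\lambda\triangleq c+\lambda^\top a-d_\omega(\lambda)\ge0 .
$$
The function $d$ is concave and $B$-Lipschitz. The value of $r^\lambda$ in slot $t$ is written $r^\lambda(t)$.

**Assumption 1.** The function $d$ attains its maximum $d^*$, and all maximizers lie in $[-1,1]^n$.

Any nonempty bounded set of maximizers can be placed in this cube by rescaling the cost. Uniqueness is not assumed. Fix a maximizer $\lambda^*$ and define
$$
\Lambda_\epsilon\triangleq\{\lambda:d(\lambda)\ge d^*-\epsilon\}.
$$
For small $\epsilon$, this is a compact convex subset of $[-2,2]^n$. Let $D(\epsilon)$ be its diameter, and let $N(\epsilon)$ be the least number of balls of radius $\epsilon$ that cover it.

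The means of all rules form a compact convex set. Convex duality therefore gives
$$
\min\{\mathbb E[c]:\text{rules with }\mathbb E[a]=u\}=\sup_\lambda\,[d(\lambda)-\lambda^\top u]. \tag{2}
$$
In particular, some rule $x^\circ=(c^\circ,a^\circ)$ has mean $(d^*,0)$. Also,
$$
c+\lambda^{*\top}a+\|a\|\ \le\ f(c,a)\ \le\ c+\lambda^{*\top}a+3\sqrt n\,\|a\| . \tag{3}
$$
Hence $f^{\rm opt}=d^*$.

The dual function of [1] has an additional variable $z_0$ for the cost coordinate. With extended set $[-B-1,B+1]^{n+1}$, it is at most $d(\lambda)-|z_0-1|$, with equality when $z_0=1$ and $\lambda\in[-2,2]^n$. Linear or quadratic growth of $d^*-d$ thus implies the corresponding assumption of [1].

**Assumption 2 (non-degenerate noise).** There is $\sigma>0$ such that every rule with $\mathbb E[r^\lambda]\le\sigma$ for some $\lambda\in\Lambda_\sigma$ satisfies
$$
\mathbb E|q^\top a-\nu|\ge\sigma\|q\|\qquad\text{for all }q\in\mathbb R^n,\ \nu\in\mathbb R .
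$$

In words, a nearly optimal rule cannot remove the randomness in any direction. Two kinds of instance receive special attention.

- An instance is *integer* if $a\in\mathbb Z^n$ for every decision.
- An instance is *diffuse* if, for some $H$, the vector $a$ has a density bounded by $H$ under every rule. This requires an uncountable $\Omega$. It implies Assumption 2, because a thin slab inside a bounded ball has small volume.

**Link example.** There are $n$ independent links. Link $i$ has a Bernoulli arrival $b_i$ with mean $\theta_i\in[1/4,3/4]$ and an independent price $p_i$, uniform on $(0,1)$. A decision $\mu\in\{0,1\}^n$ gives $c=p^\top\mu$ and $a=b-\mu$. On $[0,1]^n$,
$$
d(\lambda)=d^*-\tfrac12\|\lambda-\theta\|^2,\qquad r^\lambda=\sum_i|p_i-\lambda_i|\;\mathbb I\big[\mu_i\ne\mathbb I[p_i<\lambda_i]\big]. \tag{4}
$$
Under the threshold rule $\mu_i=\mathbb I[p_i<\lambda_i]$, the arrivals give $\mathbb E|q^\top a-\nu|\ge\|q\|_\infty/4$. A rule with $\mathbb E[r^\lambda]\le\sigma$ differs from the threshold rule on link $i$ with probability at most $\mathbb P[|p_i-\lambda_i|\le\sqrt\sigma]+\sqrt\sigma=O(\sqrt\sigma)$. So Assumption 2 holds with $\sigma$ depending only on $n$.

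This instance is integer. Arrivals uniform on $[0,1]$ make it diffuse. For a countable version, take $\theta_i=1/2$ and give each price $1/2\pm2^{-k}$, $k\ge2$, probability $2^{-k}$. Then $d^*-d(\lambda)$ lies locally between $\frac12\|\lambda-\theta\|^2$ and $\|\lambda-\theta\|^2$, and Assumption 2 follows in the same way.

### C. Basic bounds

**Lemma 1.** Under Assumption 1, if $\mathbb E[f(\bar x(t,T))]\le f^{\rm opt}+\epsilon$, then sums over this window satisfy
$$
\mathbb E\Big\|\sum_\tau a(\tau)\Big\|\le\epsilon T,\qquad \sum_\tau\mathbb E[r^\lambda(\tau)]\le2\epsilon T\quad\text{for all }\lambda\in\Lambda_\epsilon .
$$

*Proof.* The first bound follows from (3) and $\mathbb E[c(\tau)+\lambda^{*\top}a(\tau)]\ge d^*$. The second follows from $c+\lambda^\top a\le f(c,a)$ and $d(\lambda)\ge d^*-\epsilon$. ∎

**Lemma 2.** Under Assumptions 1 and 2, for every $M\ge1$,
$$
\kappa D(\epsilon)/\epsilon^2\le T^*(\epsilon,M)\le C/\epsilon^2 .
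$$
The lower bound also holds with unlimited memory.

The proof, in the Appendix, is a fluctuation argument in the spirit of [7]. The next section determines the memory needed to pass from one bound to the other.

## III. Behaviors of Finite-State Controllers

### A. A martingale bound

The following is a conditional variant of Burkholder's weak-type inequality [18]. It is proved in the Appendix.

**Lemma 3.** Let $Y_0,\dots,Y_k$ be a martingale in $\mathbb R^n$ with filtration $\mathcal F_t$, and let $\mathbb E\|Y_k\|\le A$ with $A>0$. Then
$$
\sum_{t=0}^{k-1}\mathbb P\Big[\,\mathbb E\big[\|Y_{t+1}-Y_t\|\,\big|\,\mathcal F_t\big]>256A/\sqrt k\,\Big]\le\frac k{24}.
$$

Fix a controller and a window, relabeled as slots $0,\dots,T-1$. Let $\mathbb E_{t,s}$ denote expectation when the controller is run from state $s$ at time $t$. This is defined even if $s$ is unreachable. Put
$$
\Phi_t(s)\triangleq\mathbb E_{t,s}\sum_{\tau=t}^{T-1}a(\tau),\qquad Y_t\triangleq\sum_{\tau=0}^{t-1}a(\tau)+\Phi_t(s(t)).
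$$
Then $Y_t$ is a martingale, $Y_T$ is the total imbalance, and the increments are
$$
e(t)=a(t)+\Phi_{t+1}(s(t+1))-\Phi_t(s(t)). \tag{5}
$$
For a fast controller, Lemma 3 makes most of these increments small. So $-\Phi_t(s(t))$ moves almost like a virtual queue, however the memory is encoded.

### B. Lower bound on memory

The next lemma shows that each nearly optimal dual vector occupies memory states of its own. Its proof adapts the contact-set idea of the parabolic Aleksandrov–Bakelman–Pucci estimate, due to Krylov and Tso [17].

**Lemma 4.** Let Assumptions 1 and 2 hold. Suppose $T$ is even, $T\le(\sigma/(512\epsilon))^2$, and $\mathbb E[f(\bar x(0,T))]\le f^{\rm opt}+\epsilon$. Then there are sets of memory states $\mathcal S_t(\lambda)$, for odd $t<T$ and $\lambda\in\Lambda_\epsilon$, with the following properties.

1. Every $s\in\mathcal S_t(\lambda)$ has $\mathbb E_{t,s}[r^\lambda(t)]\le48\epsilon$.
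2. If $\|\lambda-\lambda'\|>192\epsilon/\sigma$, then $\mathcal S_t(\lambda)$ and $\mathcal S_t(\lambda')$ are disjoint.
3. For each $\lambda$, at least $T/6$ of the sets are nonempty. If the instance is diffuse, at least $T/6$ of them have at least $\kappa(\epsilon^2T)^{-n/2}$ elements.

*Proof.* Let $\eta=256\epsilon\sqrt T\le\sigma/2$ and $\gamma=12\epsilon$. Call a pair $(t,s)$ *good* if $\mathbb E_{t,s}\|e(t)\|\le\eta$. Call it *marked* if $t$ is even, it is good, and its successor $(t+1,s(t+1))$ is good with probability at least $3/4$.

By Lemmas 1 and 3, the expected number of visited pairs that are not good is at most $T/24$. For even $t$, Markov's inequality gives
$$
\mathbb P[\text{not marked at }t]\le\mathbb P[\text{not good at }t]+4\,\mathbb P[\text{not good at }t+1].
$$
So the expected number of marked pairs visited is at least $T/2-T/6=T/3$. Define
$$
R_t^\lambda(s)\triangleq\mathbb E_{t,s}\sum_{\tau=t}^{T-1}\Big(r^\lambda(\tau)-\gamma\,\mathbb I[(\tau,s(\tau))\text{ is marked}]\Big),\qquad m_t^\lambda\triangleq\min_sR_t^\lambda(s).
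$$
For odd $t$, define
$$
\mathcal S_t(\lambda)\triangleq\{s:(t,s)\text{ is good and }R_t^\lambda(s)\le m_{t+1}^\lambda+4\gamma\}.
$$

*Property 1.* No pair is marked at an odd time $t$. Therefore
$$
R_t^\lambda(s)-m_{t+1}^\lambda=\mathbb E_{t,s}[r^\lambda(t)]+\mathbb E_{t,s}[X^\lambda],\qquad X^\lambda\triangleq R_{t+1}^\lambda(s(t+1))-m_{t+1}^\lambda\ge0. \tag{6}
$$
Both terms on the right are nonnegative. For $s\in\mathcal S_t(\lambda)$, each is at most $4\gamma=48\epsilon$.

*Property 2.* Let $s$ belong to both sets, and put $q=\lambda-\lambda'$. The marks do not depend on $\lambda$, and future random states are independent of the memory. Hence, for every state $s'$,
$$
R^\lambda_{t+1}(s')-R^{\lambda'}_{t+1}(s')=q^\top\Phi_{t+1}(s')-(T-t-1)[d(\lambda)-d(\lambda')].
$$
Run the controller from $(t,s)$. By (5), there is a constant $\nu$ with
$$
X^\lambda-X^{\lambda'}=q^\top e(t)-q^\top a(t)+\nu .
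$$
Since $48\epsilon\le\sigma$, Property 1 lets us apply Assumption 2 to the rule used at $(t,s)$. This gives
$$
\sigma\|q\|\le\mathbb E_{t,s}|q^\top a(t)-\nu|\le\eta\|q\|+8\gamma .
$$
Thus $\|q\|\le16\gamma/\sigma=192\epsilon/\sigma$.

*Property 3.* Lemma 1 gives $m_0^\lambda\le2\epsilon T-\gamma T/3=-\gamma T/6$. Also $m_T^\lambda=0$, and $m_t^\lambda\ge m_{t+2}^\lambda-\gamma$ for even $t$. So at least $T/6$ even times satisfy $m_t^\lambda<m_{t+2}^\lambda$.

Take such a time, and let $s$ attain $m_t^\lambda$. Then
$$
\mathbb E_{t,s}[r^\lambda(t)]+\mathbb E_{t,s}\big[R_{t+1}^\lambda(s(t+1))-m_{t+2}^\lambda\big]<\gamma\,\mathbb I[(t,s)\text{ is marked}].
$$
The variable in the second expectation is nonnegative by (6). Hence $(t,s)$ is marked, and that variable has mean below $\gamma$. Starting from $(t,s)$, each of the following events has probability at most $1/4$:

- that variable exceeds $4\gamma$;
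- the successor is not good;
- $\|e(t)\|>4\eta$.

With probability at least $1/4$ none occurs, and then $s(t+1)\in\mathcal S_{t+1}(\lambda)$. So this set is nonempty.

On the same event, (5) places $a(t)$ within $4\eta$ of one of the points $\Phi_t(s)-\Phi_{t+1}(s')$ with $s'\in\mathcal S_{t+1}(\lambda)$. In a diffuse instance this forces $H(8\eta)^n|\mathcal S_{t+1}(\lambda)|\ge1/4$. ∎

**Theorem 1.** Under Assumptions 1 and 2, there is $\kappa>0$ such that every $M$-state controller with convergence time $T\le\kappa/\epsilon^2$ satisfies
$$
M\ge\kappa N(\epsilon).
$$
If the instance is diffuse, it satisfies $M\ge\kappa N(\epsilon)(\epsilon^2T)^{-n/2}$.

*Proof.* Apply Lemma 4 to the window of length $2T$ starting at $t_0$. Let $\mathcal L$ be a maximal subset of $\Lambda_\epsilon$ whose points are more than $192\epsilon/\sigma$ apart. Balls of this radius about $\mathcal L$ cover $\Lambda_\epsilon$, so $|\mathcal L|\ge\kappa N(\epsilon)$. There are $T$ odd times, and Property 2 gives
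$$
MT\ge\sum_{\lambda\in\mathcal L}\ \sum_{t\text{ odd}}|\mathcal S_t(\lambda)|. \tag{7}
$$
By Property 3, each inner sum is at least $T/3$. In the diffuse case it is at least $\kappa T(\epsilon^2T)^{-n/2}$. ∎

Only one window was used. The bound therefore also applies to a controller tuned to a single window announced in advance.

### C. Truncated drift-plus-penalty algorithm

Fix a grid spacing $\delta\in(0,1]$. Let $\tilde a(t)$ be obtained by randomly rounding each coordinate of $a(t)$, without bias, to an adjacent multiple of $\delta$. Then $\|\tilde a(t)\|\le B_1\triangleq B+\sqrt n$. The rounding errors are martingale differences, so their sum over $T$ slots has expected norm at most $\delta\sqrt{nT}$. For an integer instance with $\delta=1$, they vanish.

Set $V=1/\epsilon$, $h=B_1^2$, $k=\lceil3\log_2V\rceil$, and $\ell=(2k+1)h$. Define
$$
G(Z)\triangleq V[d^*-d(Z/V)],
$$
which is convex, nonnegative, and $B$-Lipschitz. Let $Z^\circ$ be a point of $\delta\mathbb Z^n$ nearest to $V\lambda^*$, so that $G(Z^\circ)\le h$.

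> **Algorithm 1.** The memory state is $Z(t)\in\delta\mathbb Z^n$ with $G(Z(t))\le\ell$. In every slot:
> 1. Choose $x(t)$ to minimize $Vc+Z(t)^\top a$ over $\mathcal X_{\omega(t)}$.
> 2. Compute $Z'=Z(t)+\tilde a(t)$.
> 3. Set $Z(t+1)=Z'$ if $G(Z')\le\ell$. Otherwise reset to $Z(t+1)=Z^\circ$.
>
> The initial state is drawn from a stationary distribution of this finite chain.

Step 1 is the decision step of [1], with the queue of the cost coordinate held at $V$.

**Lemma 5.** Under Assumption 1, $\mathbb P[G(Z(t))>2jh]\le2^{-j}$ for all integers $j\ge0$.

*Proof.* The vector $u=\mathbb E[a(t)\mid Z(t)=Z]$ is a supergradient of $d$ at $Z/V$. So $u^\top(Z-P)\le G(P)-G(Z)$ for every $P\in\mathbb R^n$.

Fix $y\ge h$, and let $L(Z)$ be the squared distance from $Z$ to $\{G\le y\}$. A reset cannot increase $L$. Taking $P$ to be the projection of $Z$ onto this set gives
$$
\mathbb E[L(Z(t+1))\mid Z(t)=Z]-L(Z)\le h-2[G(Z)-y]_+ .
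$$
If $G(Z)\le y-h$, the left side is zero, because one step raises $G$ by at most $BB_1\le h$. Stationarity now gives
$$
2\,\mathbb E[G-y]_+\le h\,\mathbb P[G>y-h].
$$
Hence $\mathbb P[G>y+h]\le\frac12\mathbb P[G>y-h]$. Apply this with $y=h,3h,5h,\dots$. ∎

**Theorem 2.** Under Assumption 1, for every $\delta\in(0,1]$ there is a controller with
$$
M\le CN(\epsilon)\Big(\frac{\log(1/\epsilon)}{\delta}\Big)^n\quad\text{and convergence time}\quad T\le C\,\frac{D(\epsilon)+\delta^2}{\epsilon^2},
$$
where $C$ does not depend on $\delta$. For an integer instance with $\delta=1$, the term $\delta^2$ can be omitted.

*Proof.* Concavity gives $\Lambda_{y\epsilon}\subset\lambda^*+y(\Lambda_\epsilon-\lambda^*)$ for $y\ge1$. So $N(\epsilon)$ balls of radius $\ell$ cover $\{G\le\ell\}$, and Algorithm 1 has at most $N(\epsilon)(3\ell/\delta)^n$ states. The same inclusion gives
$$
\|Z-V\lambda^*\|\le VD(\epsilon)\max\{1,G(Z)\}.
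$$
By Lemma 5, $\mathbb E\|Z(t)-V\lambda^*\|\le CVD(\epsilon)$.

A reset requires $G(Z(t))>2kh$, which has probability at most $V^{-3}$. It moves the counter by $O(V\log V)$. Summing the updates over a window therefore gives
$$
\mathbb E\|\bar a(t,T)\|\le C\big[VD(\epsilon)/T+\epsilon+\delta/\sqrt T\big].
$$

A reset cannot increase $\|Z-Z^\circ\|^2$, so stationarity gives $2\mathbb E[(Z(t)-Z^\circ)^\top a(t)]+h\ge0$. By step 1,
$$
\mathbb E[c(t)+\lambda^{*\top}a(t)]=\mathbb E[d(Z(t)/V)]-\frac1V\mathbb E[(Z(t)-V\lambda^*)^\top a(t)]\le d^*+h\epsilon .
$$
Thus (3) bounds the error by $C[\epsilon+D(\epsilon)/(\epsilon T)+\delta/\sqrt T]$. The last term is absent when there is no rounding.

Finally, run the algorithm with $\epsilon$ replaced by a small constant multiple of itself. This does not increase $D$, and it increases $N$ by at most a constant factor. ∎

Lemma 2 and Theorems 1 and 2 combine as follows.

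**Corollary 1.** Let Assumptions 1 and 2 hold.

1. If $M\le\kappa N(\epsilon)$, then $T^*(\epsilon,M)=\Theta(1/\epsilon^2)$.
2. For an integer instance and $M\ge CN(\epsilon)\log^n(1/\epsilon)$, we have $T^*(\epsilon,M)=\Theta(D(\epsilon)/\epsilon^2)$.
3. For a diffuse instance and every $M$, put $w=(N(\epsilon)/M)^{2/n}$. Then
$$
\kappa\,\frac{D(\epsilon)+\min\{1,w\}}{\epsilon^2}\le T^*(\epsilon,M)\le C\,\frac{D(\epsilon)+\min\{1,w\log^2(1/\epsilon)\}}{\epsilon^2}.
$$

For the last upper bound, take $\delta=C\sqrt w\log(1/\epsilon)$ if this is at most 1, and use Lemma 2 otherwise.

## IV. Locally-Polyhedral Dual Function

**Assumption 3.** There is $L_P>0$ with $d^*-d(\lambda)\ge L_P\|\lambda-\lambda^*\|$ for all $\lambda$.

Now $D(\epsilon)=\Theta(\epsilon)$ and $N(\epsilon)=\Theta(1)$. Under Assumptions 1–3, Corollary 1 shows that a diffuse instance needs $\Omega(\epsilon^{-n/2})$ states to reach time $O(1/\epsilon)$, and that $O(\epsilon^{-n/2}\log^n(1/\epsilon))$ states suffice. For an integer instance, $O(\log^n(1/\epsilon))$ states suffice. The next example shows that this logarithmic factor cannot be removed in general.

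With probability $1/2$, let $\mathcal X_\omega=\{0,1\}\times\{-2,2\}^n$. Otherwise let $\mathcal X_\omega=\{(0,v)\}$, where $v$ is uniform over the zero vector and the $n$ standard unit vectors. Each of these forced values has probability $p=1/(2n+2)$. Here $d(0)=0$ and $d(\lambda)\le-\frac34\|\lambda\|_1$. Every rule has $\mathbb E|q^\top a-\nu|\ge p\|q\|_\infty$. So Assumptions 1–3 hold.

**Theorem 3.** In this example, $T^*(\epsilon,M)\ge\epsilon^{-2}\exp(-CM^{1/n})$ for every $M$.

*Proof.* Let a controller have convergence time $T$. Put $j=\lfloor M^{1/n}\rfloor$ and $J=nj$. Form the martingale of Section III-A on a window of length $JT$ starting at $t_0$.

For each $v\in\{0,\dots,j\}^n$, some sequence of $J$ forced values has sum $v$, and it occurs with probability $p^J$. Suppose $\mathbb E_{t,s}\|Y_{t+J}-Y_t\|<p^J/2$ for some $(t,s)$. Then for each such $v$ there is a state $s_v$ with
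$$
\|v+\Phi_{t+J}(s_v)-\Phi_t(s)\|<1/2 .
$$
These states are distinct, which contradicts $(j+1)^n>M$.

So every increment of the martingale $Y_0,Y_J,\dots,Y_{JT}$ has conditional expected norm at least $p^J/2$. Lemma 3, with $A=\epsilon JT$ and $k=T$, forces $p^J/2\le256\epsilon J\sqrt T$. Rearranging proves the theorem. ∎

In this example, any convergence time $O(\epsilon^{-2+\alpha})$ with fixed $\alpha>0$ therefore requires $\Omega(\log^n(1/\epsilon))$ states.

## V. Locally-Non-Polyhedral Dual Function

**Assumption 4.** There are $L_1,L_2,S>0$ such that, whenever $\|\lambda-\lambda^*\|\le S$,
$$
L_1\|\lambda-\lambda^*\|^2\le d^*-d(\lambda)\le L_2\|\lambda-\lambda^*\|^2 .
$$

The left inequality is the growth condition of [1]. The right one excludes sharper maxima. Together they give $D(\epsilon)=\Theta(\sqrt\epsilon)$ and $N(\epsilon)=\Theta(\epsilon^{-n/2})$. In this case a logarithmic barrier removes the logarithm from Theorem 2.

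**Lemma 6.** Let Assumptions 1 and 4 hold, and let $K$ and $1/\delta$ be positive integers. There is a controller with $(2K/\delta+1)^n$ states such that, on every window,
$$
\mathbb E[f(\bar x(t,T))]-f^{\rm opt}\le C\Big[\frac1{K^2}+\frac KT+\frac\delta{\sqrt T}\Big],
$$
where $C$ does not depend on $K$ or $\delta$. For an integer instance with $\delta=1$, the last term can be omitted.

*Proof.* Concavity gives $d^*-d(\lambda)\ge L_1S\|\lambda-\lambda^*\|$ when $\|\lambda-\lambda^*\|>S$. So by (2), every $u$ with $\|u\|\le L_1S$ has a rule with
$$
\mathbb E[a]=u,\qquad\mathbb E[c+\lambda^{*\top}a]\le d^*+\|u\|^2/(4L_1). \tag{8}
$$
Define
$$
\beta=16B_1^2,\qquad K_0=\max\Big\{2B_1,\frac{\beta\sqrt n}{L_1S}\Big\},\qquad K'=K+K_0 .
$$
The memory state is $Z\in\delta\mathbb Z^n\cap[-K,K]^n$. Write $\rho_i=K'-|Z_i|$. The controller uses rule (8) with $u_i=-\beta\,\mathrm{sign}(Z_i)/\rho_i$, which is allowed because $\rho_i\ge K_0$. It then adds $\tilde a(t)$ to $Z$ and clips each coordinate to $[-K,K]$. It starts from a stationary distribution.

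Let $\psi(z)=-\log(K'^2-z^2)$. Then $|\psi'(Z_i)|\ge1/\rho_i-1/K'$. A step has size at most $B_1\le\rho_i/2$, so $\psi''\le8/\rho_i^2$ along it. Clipping cannot increase $\psi$. The conditional drift of $\psi(Z_i)$ is therefore at most
$$
-\frac\beta{\rho_i}\Big(\frac1{\rho_i}-\frac1{K'}\Big)+\frac{4B_1^2}{\rho_i^2}\le-\frac\beta{4\rho_i^2}+\frac\beta{2K'^2}.
$$
Stationarity gives $\mathbb E[\rho_i^{-2}]\le2/K^2$.

The expected excess cost in (8) is thus $O(1/K^2)$. Clipping coordinate $i$ requires $\rho_i<K_0+B_1$. It therefore has probability $O(1/K^2)$, and it discards at most $B_1$. Summing the updates gives
$$
\mathbb E\|\bar a(t,T)\|\le C\big[K/T+1/K^2+\delta/\sqrt T\big].
$$
Inequality (3) completes the proof. ∎

**Theorem 4.** Let Assumptions 1, 2, and 4 hold. For an integer instance,
$$
T^*(\epsilon,M)=\begin{cases}\Theta(\epsilon^{-2}),&M\le\kappa\epsilon^{-n/2},\\ \Theta(\epsilon^{-1.5}),&M\ge C\epsilon^{-n/2}.\end{cases}
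$$
For a diffuse instance and every $M\ge1$,
$$
T^*(\epsilon,M)=\Theta\big(\epsilon^{-1.5}+\min\{\epsilon^{-2},\ \epsilon^{-3}M^{-2/n}\}\big).
$$

*Proof.* The lower bounds and the $O(\epsilon^{-2})$ upper bound follow from Lemma 2 and Corollary 1. For $M\ge C\epsilon^{-n/2}$, use Lemma 6 with $K$ a sufficiently large integer of order $\epsilon^{-1/2}$. In the integer case take $\delta=1$. In the diffuse case take $1/\delta=\lfloor M^{1/n}/(3K)\rfloor$. The resulting convergence times are $O(K/\epsilon)$ and $O(K/\epsilon+\delta^2/\epsilon^2)$, respectively. ∎

For integer instances, a bounded number of extra memory bits thus separates the order achieved with no memory from the order achieved with unlimited memory. For diffuse instances, the exponent falls continuously from $2$ to $1.5$ as $M$ grows from $\epsilon^{-n/2}$ to $\epsilon^{-3n/4}$.

## VI. An Example with Unknown Statistics

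The controllers above use $\pi$ to locate their counters, while drift-plus-penalty does not. Consider the link example with uniform prices and Bernoulli arrivals. Let $T^*_u(\epsilon,M)$ be the least $T$ for which a single $M$-state controller satisfies (1) for every $\theta\in[1/4,3/4]^n$. The transient may depend on $\theta$, and $T_u^*=\infty$ if no such controller exists.

**Theorem 5.** In this example, with constants depending only on $n$:

1. If $M\le\kappa\epsilon^{-n}$, then $T_u^*(\epsilon,M)\ge\kappa\epsilon^{-2}$.
2. If $M\ge C\epsilon^{-n}$, then $T_u^*(\epsilon,M)=\Theta(\epsilon^{-1.5})$, and drift-plus-penalty attains this order.
3. If $M\ge C\epsilon^{-(n+1)/2}$, then $T_u^*(\epsilon,M)\le C\epsilon^{-2}$.

*Proof of part 1.* Suppose the convergence time is $T\le\kappa\epsilon^{-2}$. Take a grid of $\Theta(\epsilon^{-n/2})$ parameters $\theta$ with spacing $C\sqrt\epsilon$. Choose a window of length $2T$ that starts after all their transients. For each $\theta$, Lemma 4 provides sets $\mathcal S_t^\theta(\lambda)$ for $\|\lambda-\theta\|\le\sqrt{2\epsilon}$.

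Suppose a state lies in both $\mathcal S_t^\theta(\lambda)$ and $\mathcal S_t^{\theta'}(\lambda')$. The one-slot distributions under $\theta$ and $\theta'$ have likelihood ratio at most $3^n$. By Property 1, the rule used in this state satisfies
$$
\mathbb E_\theta[r^\lambda+r^{\lambda'}]\le48(1+3^n)\epsilon .
$$
When $p_i$ lies between $\lambda_i$ and $\lambda_i'$, either value of $\mu_i$ disagrees with one of the two thresholds. Integrating (4) over these prices gives $\mathbb E_\theta[r^\lambda+r^{\lambda'}]\ge\|\lambda-\lambda'\|^2/4$. Hence $\|\theta-\theta'\|=O(\sqrt\epsilon)$, which forces $\theta=\theta'$ when the spacing constant is large.

The count (7) can therefore be summed over the grid. Each parameter contributes $\Omega(T\epsilon^{-n/2})$ to its right side. So $M=\Omega(\epsilon^{-n})$.

*Proof of part 2.* The lower bound is Lemma 2. For integer $V$, drift-plus-penalty starts from $Z(0)=0$ and uses
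$$
\mu_i(t)=\mathbb I[p_i(t)<Z_i(t)/V],\qquad Z(t+1)=Z(t)+a(t).
$$
The counters remain in $\{0,\dots,V\}$, so there are $(V+1)^n$ states. With $U=Z-V\theta$,
$$
\mathbb E[a\mid Z]=-U/V,\qquad\mathbb E[c+\theta^\top a\mid Z]=d^*+\|U\|^2/(2V^2). \tag{9}
$$
Hence $\mathbb E[U_i(t+1)^2]\le(1-1/V)\mathbb E[U_i(t)^2]+1$. After $O(V\log V)$ slots, $\mathbb E[U_i(t)^2]\le2V$. The imbalance over a window equals the change in $U$. By (3) and (9), the error is $O(1/V+\sqrt V/T)$. Take $V=\lceil C/\epsilon\rceil$.

*Proof of part 3.* Let $V=K^2$ for an integer $K\ge2$. Start from $Z(0)=0$ and use the same threshold decisions, but update the counter of only one *active* link. At the end of each slot, with probability $1/V$, round the active counter without bias to an adjacent multiple of $K$ and draw a new active link uniformly. This takes at most $n(V+1)(K+1)^{n-1}$ states, and (9) still holds.

Let $\chi_i(t)$ indicate that link $i$ is active. Then
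$$
U_i(t+1)=(1-\chi_i(t)/V)\,U_i(t)+\xi_i(t).
$$
Conditionally on the entire sequence of redraws, the $\xi_i(t)$ are martingale differences. Unconditionally, $\mathbb E[\xi_i(t)^2]\le1+K^2/(4V)\le2$.

Given any past, link $i$ is active throughout the second half of the next $2V$ slots with probability at least $(1-e^{-1})/(4n)$. So the product of the factors $1-\chi_i/V$ over these slots has conditional mean at most some $\varrho<1$ that depends only on $n$. It follows that
$$
\mathbb E[U_i(t+2V)^2]\le\varrho\,\mathbb E[U_i(t)^2]+4V,\qquad\big|\mathbb E[U_i(t)U_i(t+j)]\big|\le\varrho^{\lfloor j/(2V)\rfloor}\,\mathbb E[U_i(t)^2].
$$
After $O(V\log V)$ slots, $\mathbb E[U_i(t)^2]=O(V)$. The sum of $U_i/V$ over any later window of length $T$ then has second moment $O(T)$. By (9), the variables $a_i+U_i/V$ are bounded martingale differences. Thus $\mathbb E\|\bar a(t,T)\|=O(1/\sqrt T)$, and the error is $O(1/V+1/\sqrt T)$. Take $K=\lceil C/\sqrt\epsilon\rceil$. ∎

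For $n\ge2$, the optimal convergence time stays at $\Theta(\epsilon^{-2})$ as memory grows from order $\epsilon^{-(n+1)/2}$ to order $\epsilon^{-n}$. It drops to $\Theta(\epsilon^{-1.5})$ only at the memory size of drift-plus-penalty.

## VII. Conclusion

For exact-penalty objectives with non-degenerate noise, the steady-state improvement in [1] has a memory cost that no encoding avoids. A controller that beats order $1/\epsilon^2$ must devote separate states to separated, nearly optimal dual vectors. For integer and diffuse instances, truncated virtual queues meet the resulting bounds up to logarithmic factors. Under two-sided quadratic growth the bounds are met up to constants. The exact tradeoff for increments that are neither integer nor diffuse, and the sharp dependence on $n$, are not determined here.

## Appendix

*Proof of Lemma 2.* Using $x^\circ$ independently in every slot needs one state. By (3), its error is $O(1/\sqrt T)$, which proves the upper bound.

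Now let any controller have convergence time $T$, and write $D=D(\epsilon)$. A block of $k\le T$ slots starting at or after $t_0$ is the difference of two windows, of lengths $T+k$ and $T$. Lemma 1 gives
$$
\mathbb E\Big\|\sum_{\rm block}a(\tau)\Big\|\le3\epsilon T. \tag{10}
$$
Some slot $t\ge t_0$ has $\mathbb E[r^{\lambda^*}(t)]\le2\epsilon$. The conditional law of $x(t)$ given $\omega(t)$ is a rule, so Assumption 2 gives $\mathbb E\|a(t)\|\ge\sigma$. By (10), $T\ge\sigma/(3\epsilon)$. This proves the lower bound when $D<48\epsilon/\sigma$.

Otherwise, choose $\lambda,\lambda'\in\Lambda_\epsilon$ with $q=\lambda-\lambda'$ of norm $D$. Put
$$
k=\min\{T,\lfloor(\sigma D/(48\epsilon))^2\rfloor\}\ge1 .
$$
Split a window of length $kT$ into $T$ blocks of length $k$. By Lemma 1, the expected sum of $r^\lambda+r^{\lambda'}$ on some block is at most $4\epsilon k$.

On this block, also apply the rule $x^\circ$ to the same random states, with independent randomization. Its corresponding expected sum is at most $2\epsilon k$. Every decision satisfies $q^\top a=r^\lambda-r^{\lambda'}+d_\omega(\lambda)-d_\omega(\lambda')$. Comparing the two sequences of decisions and using (10) gives
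$$
\mathbb E\Big|\sum_{\rm block}\zeta_\tau\Big|\le3\epsilon TD+6\epsilon k,\qquad\zeta_\tau\triangleq q^\top a^\circ(\tau).
$$
The $\zeta_\tau$ are i.i.d. Let $\zeta'_\tau$ be independent copies. Symmetrization, Khintchine's inequality, Cauchy–Schwarz, and Assumption 2 give
$$
\mathbb E\Big|\sum\zeta_\tau\Big|\ge\frac14\,\mathbb E\Big(\sum(\zeta_\tau-\zeta'_\tau)^2\Big)^{1/2}\ge\frac1{4\sqrt k}\sum\mathbb E|\zeta_\tau-\zeta_\tau'|\ge\frac{\sigma D\sqrt k}4 .
$$
The choice of $k$ ensures $6\epsilon k\le\sigma D\sqrt k/8$. Hence $3\epsilon T\ge\sigma\sqrt k/8$. If $k=T$, then $T\ge\kappa/\epsilon^2$, which suffices because $D\le4\sqrt n$. If $k<T$, then $\sqrt k\ge\kappa D/\epsilon$, and again $T\ge\kappa D/\epsilon^2$. ∎

*Proof of Lemma 3.* Put $\ell=64A$, $\eta=256A/\sqrt k$, and $\psi(y)=\sqrt{\|y\|^2+\ell^2}$. Define
$$
W(y,e)\triangleq\psi(y+e)-\psi(y)-\nabla\psi(y)^\top e\ge0 .
$$
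The martingale property gives
$$
\sum_t\mathbb E[W(Y_t,Y_{t+1}-Y_t)]=\mathbb E[\psi(Y_k)]-\mathbb E[\psi(Y_0)]\le A .
$$
Let $\phi$ be the angle between $u=(y,\ell)$ and $v=(y+e,\ell)$. Then
$$
W=\|v\|(1-\cos\phi)\ge\tfrac12\|v\|\sin^2\phi,\qquad \|u\|^2\|v\|^2\sin^2\phi=\|u\|^2\|e\|^2-(y^\top e)^2\ge\ell^2\|e\|^2 .
$$
For $\|y\|\le\ell$, it follows that
$$
W(y,e)\ge\frac{\|e\|^2}{4(2\ell+\|e\|)} .
$$
The right side is convex and increasing in $\|e\|$. Consider the times $t$ at which $\|Y_t\|\le\ell$ and the conditional expected norm of the increment exceeds $\eta$. By Jensen's inequality, their expected number is at most
$$
\frac{4A(2\ell+\eta)}{\eta^2}=\frac k{128}+\frac{\sqrt k}{64}.
$$
Finally, $\mathbb P[\|Y_t\|>\ell]\le1/64$ for every $t$. The total is at most $5k/128<k/24$. ∎
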